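# Stable Identifiability for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable methods for domain adaptation often assume that domains differ by a minimal change: few latent components change, and each changes in a simple way. The known guarantees require the fitted model to match the observed distributions exactly. We ask what the two restrictions still exclude when an arbitrarily small total variation error is allowed. For monotone, affine and shift changes, we show that the number of changing components excludes nothing, and that only the group laws obeyed by the changes remain. One monotone component fits every family of domains in which the label posterior has a common distribution, so it is compatible with every rearrangement of the target labels. One shifted component fits exactly what arbitrary commuting maps between the domains can fit. We then show that commutativity alone can be enough for adaptation. When the true change is a Gaussian mean shift in $m$ dimensions, we give a necessary and sufficient condition on the means for every accurate commutative fit to transfer style-dependent labels correctly. The condition can be met with $m+2$ domains, and it requires no regularity of the fitted model.

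## 1. Introduction

In multi-source unsupervised domain adaptation, one observes features $x$ and labels $y$ in several source domains, and features alone in a target domain. The aim is to predict $y$ in the target. This is impossible unless some assumption ties the domains together.

Kong et al. (2022) proposed such an assumption. The features are an invertible mixture of invariant and changing latent components, and the change is kept minimal in two ways. The number $n_s$ of changing components is small, and each component undergoes a monotone transformation. The motivation is that a more flexible change could align the domains wrongly, for example by sending one digit class to another. They prove that the changing components are identified by any model that matches the feature distributions exactly.

A trained model never matches them exactly. We therefore ask: *what do the two restrictions still exclude when the match is allowed an arbitrarily small error?*

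We answer this for three classes of changes. (1) For monotone changes, we determine exactly which families of labeled distributions the model can approximate. The answer does not depend on $n_s$, and it leaves the target labels free up to rearrangement. (2) For shifts and affine changes, the answer again does not depend on $n_s$. What survives is that shifts commute, and that commutators of affine maps commute. (3) For Gaussian mean shifts, we determine exactly when commutativity forces every accurate fit to adapt correctly.

## 2. Related Work

Domain adaptation is impossible in general (Ben-David et al., 2010), and matching distributions need not identify the correct map between domains (Gulrajani & Hashimoto, 2022). Nonlinear ICA is likewise unidentifiable from one distribution (Hyvärinen & Pajunen, 1999), but it becomes identifiable from sufficiently many (Khemakhem et al., 2020).

Kong et al. (2022) and Xie et al. (2023) applied this idea to a latent space split into content and style. Later work reduces the number of domains (Li et al., 2023), removes component-wise independence and knowledge of the dimensions (Shrestha & Fu, 2025), and allows general causal structure around the label (Ng et al., 2026). Timilsina et al. (2026) replace independence by an orthogonality condition, which may hold approximately. All of these results assume exact distribution matching. Buchholz & Schölkopf (2024) obtain robustness when the mixing is close to an isometry. We allow inexact matching and leave the mixing unrestricted.

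Gaussian latent shifts are known to be identifiable when the fitted model is also Gaussian and matches exactly (Khemakhem et al., 2020; von Kügelgen et al., 2025). Commutativity has been used as an inductive bias for disentanglement (Zhu et al., 2021). In Theorem 3, it is the only assumption on the fitted model.

Several of our tools are borrowed. The profile in Appendix A.1 is the standard measure of Blackwell (1951), and rearranging boxes by diffeomorphisms is classical (see Brenier & Gangbo, 2003). Appendix A.2 adapts the embezzling construction of van Dam & Hayden (2003) and the nesting technique of Ornstein et al. (1982). The tail bound in Appendix A.5 is the group privacy argument of Dong et al. (2022).

## 3. Minimal Change under Approximate Matching

There are $M\ge2$ domains, and domain $M$ is the target. Features lie in $\mathbb R^n$ with $n\ge 2$, and labels lie in $[K]=\{1,\dots,K\}$ with $K\ge2$. In the process of Kong et al. (2022), domain $u$ is generated by

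$$
z_s=f_u(\tilde z_s),\qquad x=g(z_c,z_s),\qquad y\sim\pi(z_c,\tilde z_s). \tag{1}
$$

The content $z_c\in\mathbb R^{n-n_s}$ and the high-level style $\tilde z_s\in\mathbb R^{n_s}$ have mutually independent coordinates, with smooth positive densities that do not depend on $u$. The mixing function $g$ is a smooth diffeomorphism of $\mathbb R^n$, and $\pi$ is a smooth map into the probability simplex.

**Classes of changes.** Each $f_u$ acts on each coordinate by an element of a group $\mathcal G$. We consider three groups:

- $\mathrm{Shift}$, the maps $t\mapsto t+b$;
- $\mathrm{Aff}$, the maps $t\mapsto at+b$ with $a>0$;
- $\mathrm{Mon}$, all increasing smooth diffeomorphisms of $\mathbb R$. This is the monotone class of Kong et al.

A *family* is a tuple $P=(P_1,\dots,P_M)$ of laws of $(x,y)$ whose feature marginals $P_u^x$ have densities. Let $\mathcal M(\mathcal G,n_s)$ be the set of families generated by (1). Closures are taken in the distance $d(P,Q)=\max_u \mathrm{TV}(P_u,Q_u)$.

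Assumptions A1 (smooth positive density) and A2 (conditional independence) of Kong et al. are built into (1). To state their third assumption, let $\rho_{u,i}$ be the density of the $i$th changing component in domain $u$. Let $w(z_s,u)\in\mathbb R^{2n_s}$ list the first and second derivatives of the functions $\log\rho_{u,i}$ at $z_s$.

- **A3 (Linear independence).** For every $z_s$, the vectors $w(z_s,u)-w(z_s,1)$ span $\mathbb R^{2n_s}$.

**Alignments.** For a map $T$ of the features, write $TP_1$ for the law of $(T(x),y)$ when $(x,y)\sim P_1$. An *alignment* of $P$ is a tuple $T_1=\mathrm{id},T_2,\dots,T_M$ with $T_uP_1=P_u$. The $T_u$ are invertible measurable maps of $\mathbb R^n$, defined almost everywhere, that preserve null sets in both directions. They need not be continuous.

An alignment is *commutative* if the group it generates is abelian. It is *metabelian* if all commutators in that group commute with each other. Model (1) has the alignment

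$$
T_u=g\circ(\mathrm{id},\,f_u\circ f_1^{-1})\circ g^{-1}, \tag{2}
$$

which is commutative for $\mathrm{Shift}$ and metabelian for $\mathrm{Aff}$.

**Stable identifiability.** A family $Q$ is an *$\varepsilon$-fit* of $P$ if $\mathrm{TV}(Q_u,P_u)\le\varepsilon$ in the labeled domains and $\mathrm{TV}(Q_u^x,P_u^x)\le\varepsilon$ in the others. The target is *stably identifiable* within a class of families if the supremum of $\mathrm{TV}(Q_M,P_M)$ over the $\varepsilon$-fits in that class tends to zero with $\varepsilon$.

## 4. What Minimal Change Can Fit

In this section we describe the closure of the model for each class of changes.

### 4.1 Monotone Changes

Let $\eta_u(x)=P_u(y=\cdot\mid x)$ be the label posterior, and let $\Lambda_u$ be the law of $\eta_u(x)$ under $P_u^x$. For deterministic labels, $\Lambda_u$ records only the class proportions.

**Theorem 1.** *For every $1\le n_s\le n$,*

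$$
\overline{\mathcal M(\mathrm{Mon},n_s)}=\{P:\ \Lambda_1=\dots=\Lambda_M\}.
$$

*The approximating models can be chosen so that the label depends on one coordinate of $\tilde z_s$ only. If $M\ge 2n_s+1$, they can also be chosen to satisfy A3.*

The proof is in Appendix A.2. Every family that has any alignment at all satisfies $\Lambda_1=\dots=\Lambda_M$. Thus one monotone component fits everything that arbitrary invertible maps of the whole feature space can fit.

The difficulty lies in the labels. A single ordering of the feature space must serve all domains, and every domain must read nearly the same label sequence along it. We obtain this ordering from a word that is close in edit distance to all of its letter permutations.

### 4.2 Shifts and Affine Changes

**Theorem 2.** *For every $1\le n_s\le n$:*

1. *$\overline{\mathcal M(\mathrm{Shift},n_s)}$ is the closure of the set of families with a commutative alignment.*
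2. *$\overline{\mathcal M(\mathrm{Aff},n_s)}$ is the closure of the set of families with a metabelian alignment.*

The proof is in Appendix A.3. The dimension of the change, its component-wise form and the independence of the latent variables all disappear in the closure.

With two domains every alignment is commutative, so the three closures coincide. From three domains on they can differ, and pure relabelings show how.

**Corollary 1.** *Let all domains share a positive feature density, and let $L:\mathbb R^n\to[K]$ take each value with probability $1/K$. Suppose that $y=\sigma_u(L(x))$ in domain $u$, for permutations $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_M$ that generate a group $H$. Then, for any $n_s$, this family is*

- *in $\overline{\mathcal M(\mathrm{Shift},n_s)}$ if and only if $H$ is abelian;*
- *in $\overline{\mathcal M(\mathrm{Aff},n_s)}$ if and only if $H$ is metabelian;*
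- *always in $\overline{\mathcal M(\mathrm{Mon},n_s)}$.*

For example, take three classes with $\sigma_2=(12)$ and $\sigma_3=(13)$. Every shift model is at distance at least $1/8$ from this family, however many components it shifts. One affine component fits the family arbitrarily well. With four classes, $\sigma_2=(12)$ and $\sigma_3=(1234)$, affine models fail too.

## 5. Stable Identifiability of the Target Distribution

### 5.1 Instability under Monotone Changes

**Corollary 2.** *Let $P$ be generated by (1), with domains $1,\dots,M-1$ labeled. Fix $\varepsilon>0$ and any fitted dimension $n_s$.*

1. *For every posterior $\eta'$ whose law under $P_M^x$ is $\Lambda_M$, some $\varepsilon$-fit in $\mathcal M(\mathrm{Mon},n_s)$ has a target law within $\varepsilon$ of the law with marginal $P_M^x$ and posterior $\eta'$.*
2. *For every classifier, there is an $\varepsilon$-fit in $\mathcal M(\mathrm{Mon},n_s)$ under which its target accuracy is at most $\max_k P_1(y=k)+\varepsilon$.*

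*If $M\ge 2n_s+1$, each of these fits can be chosen to satisfy A3 and to have a target law that is exactly identifiable within $\mathcal M(\mathrm{Mon},n_s)$.*

The proof is in Appendix A.4. So no degree of approximate fit guarantees more than the accuracy of predicting the majority class. This holds at every true model, even when $n_s$ is known.

### 5.2 Stability under Commuting Changes

Now let the true model have $m$ changing components, with $1\le m<n$, and let

$$
\tilde z_s\sim\mathcal N(0,I_m),\qquad z_s=\tilde z_s+\mu_u, \tag{3}
$$

where $\mu_1,\dots,\mu_M$ affinely span $\mathbb R^m$. Any other common covariance can be absorbed into $g$. We write $z_s(x)$ for the true style of $x$.

- **E (No separating ellipse).** Every affine map $\varphi:\mathbb R^m\to\mathbb R^2$ with $|\varphi(\mu_u)|=1$ for all $u$ satisfies $\varphi(\mu_M)=\varphi(\mu_1)$.

**Theorem 3.** *Assume (3), and let domain 1 be the only labeled domain. Fix any fitted dimension $1\le n_s\le n$. The following are equivalent.*

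*(a) Condition E holds.*

*(b) For every $\pi$ that depends only on $\tilde z_s$, the target is stably identifiable among all families with a commutative alignment.*

*(c) For every such $\pi$, the target is stably identifiable within $\mathcal M(\mathrm{Shift},n_s)$.*

*Moreover, suppose that E holds and that the feature marginals of families $Q^j$ converge in total variation to those of $P$. Then any commutative alignments $(T^j_u)_u$ of the $Q^j$ satisfy*

$$
z_s(T^j_Mx)-z_s(x)\longrightarrow\mu_M-\mu_1\quad\text{in probability under }P_1^x. \tag{4}
$$

The proof is in Appendix A.5. The fitted model need not be Gaussian, continuous, or of the right dimension. By Theorem 2, accurate fits with $n_s=1$ exist for every $m$. Under E, all of them adapt correctly. Labels in further source domains only shrink the set of fits.

Condition E holds if some mean lies in the interior of the convex hull of the others. That mean is a strictly positive combination of the others, so strict convexity of the disc forces all $\varphi(\mu_u)$ to coincide. Hence $m+2$ domains can suffice. With $m+1$ domains the means are affinely independent, and E always fails.

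When $M\ge 2m+2$, E holds for almost every choice of means. Up to rotation, the nonconstant maps $\varphi$ have $2m+1$ parameters, and each such map confines every mean to a quadric. On the other hand, any number of distinct means on an ellipse in the plane violate E.

The restriction on $\pi$ cannot be dropped. One may compose the true $T_M$ with any measure-preserving bijection of the content without breaking commutativity. For general $\pi$, (4) still recovers the target law of $(z_s,y)$ in the weak topology.

## 6. Conclusion

Under approximate matching with unrestricted mixing, a small number of changing components does not constrain the fit, and monotonicity adds nothing to invertibility. Group laws do constrain it, and commutativity alone can determine the target labels.

Our results concern population distributions and give no rates. The fits in Theorems 1 and 2 can be very complicated, so bounds on model complexity may exclude them. We leave open whether Theorem 3 extends to non-Gaussian true models, and whether the metabelian law gives a similar guarantee for changes of scale.

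## A. Appendix

### A.1 Removing the mixing function

We also use families on feature spaces other than $\mathbb R^n$, such as finite sets. Write a family as a vector density $p(x)=(p_u(x,y))_{u,y}\in\mathbb R_+^{MK}$. Put $\bar p=M^{-1}\sum_{u,y}p_u(\cdot,y)$, the density of the pooled features. The *profile* of the family is the law of $p/\bar p$ under $\bar p$. It is a probability measure on a compact simplex $\Sigma$, and it does not depend on the dominating measure.

The profile is unchanged by each of the following operations:

- applying an invertible measurable map to the features;
- appending an independent feature whose law is the same in all domains;
- splitting a point into pieces in proportions that do not depend on $(u,y)$, or merging such pieces.

If $\psi$ is Lipschitz on $\Sigma$, then $p\mapsto\bar p\,\psi(p/\bar p)$ is Lipschitz on $\mathbb R_+^{MK}$. Hence the integrals of $\psi$ against the profiles of $P$ and $Q$ differ by at most $C_\psi\, d(P,Q)$, on any feature space. Small changes in $d$ therefore cause uniformly small changes of the profile in the weak topology.

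**Lemma 1.** *Let $P$ be a family on $\mathbb R^n$. Suppose its profile is a weak limit of profiles of families $(f_1R,\dots,f_MR)$, where $R$ is a law on $\mathbb R\times[K]$ with a density and $f_u\in\mathcal G$. Then $P$ is a limit of models in $\mathcal M(\mathcal G,1)$ that use these changes $f_u$ and whose labels depend only on $\tilde z_s$.*

*Proof.* Approximate each $R$ in total variation by a law with a smooth positive density, and append independent Gaussian content. This gives models $Q^j\in\mathcal M(\mathcal G,1)$ with identity mixing, whose profiles converge to that of $P$. It remains to find diffeomorphisms $g_j$ with $d(g_jQ^j,P)\to0$.

Fix $\varepsilon>0$. Partition $\Sigma$ into finitely many sets $\Sigma_l$ of $\ell^1$-diameter at most $\varepsilon$, whose boundaries are null for the profile of $P$. Pick $\xi_l\in\Sigma_l$. Let $\nu_l$ be the pooled feature law of $P$ restricted to $\{p/\bar p\in\Sigma_l\}$. As a vector measure, $P$ is within $\varepsilon$ of $\sum_l\xi_l\nu_l$. Define $\nu_l^j$ from $Q^j$ in the same way. For large $j$, the masses of the $\nu^j_l$ and the $\nu_l$ differ by at most $\varepsilon$ in total.

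For all large $N$, the $\nu_l$ can be approximated, with total error $\varepsilon$, by sums of uniform measures of mass $1/N$ on pairwise disjoint closed boxes. To see this, average their densities over finitely many cells of a fine grid, and keep only the largest average in each cell. The cost tends to zero as the grid grows and is refined, because the $\nu_l$ are mutually singular. Then cut each cell into slabs of mass $1/N$, discard the remainder, and shrink the slabs slightly.

Do the same for the $\nu^j_l$, with the same $N$. After discarding mass $O(\varepsilon)$, the two collections have equally many boxes of each index $l$.

Since $n\ge2$, some diffeomorphism maps each box for $Q^j$ affinely onto a box for $P$ of the same index. Indeed, translate the first collection away from the second and contract each box to a tiny cube. Carry the cubes one at a time to the centers of their targets, along polygonal paths that avoid the other cubes. Then expand them. Each local move is the flow of an affine vector field multiplied by a cutoff.

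This diffeomorphism takes $Q^j$ to within $O(\varepsilon)$ of $P$, with a constant depending only on $M$. ∎

### A.2 Proof of Theorem 1

Any alignment satisfies $\eta_u\circ T_u=\eta_1$ almost surely, so $\Lambda_u=\Lambda_1$ in the model. For Lipschitz $\psi$, the integral $\int\psi\,d\Lambda_u$ is continuous in $d$, by the homogeneity argument of A.1. This proves one inclusion.

For the other, we need a combinatorial lemma. A permutation of an alphabet acts on words letter by letter.

**Lemma 2.** *For every finite alphabet $\Omega$ and every $\delta>0$, there is a nonempty word $W$ in which all letters occur equally often, such that $W$ and $\sigma W$ have a common subsequence of length at least $(1-\delta)|W|$ for every permutation $\sigma$ of $\Omega$.*

*Proof.* List the permutations as $\tau_1,\dots,\tau_q$. Let $\Delta(W)$ be the least number such that any two words $\tau_iW,\tau_jW$ have a common subsequence of length at least $(1-\Delta(W))|W|$. Let $W'$ consist of $r$ repetitions of the concatenation $(\tau_1W)\cdots(\tau_qW)$. All letters occur equally often in $W'$.

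For any permutation $\sigma$, the word $\sigma W'$ consists of $rq$ blocks and has period $q$ blocks. Each block is a permuted copy of $W$, and $W$ itself occurs in every period. Given two such words, offset one by fewer than $q$ blocks so that $r$ copies of $W$ face each other. Match those copies completely, and match all other facing blocks optimally. This gives

$$
\Delta(W')\le \frac1r+\Big(1-\frac1q\Big)\Delta(W).
$$

After $j$ iterations, $\Delta\le q/r+(1-1/q)^j$. Take $r$ and $j$ large. ∎

Now let $\Lambda_1=\dots=\Lambda_M$. Steps 1 to 3 each change the profile by an arbitrarily small amount, and they end with a family on the line. Step 4 enforces A3.

**Step 1: a finite family.** Partition the label simplex into finitely many small sets. Choose a representative in each, and call it a *color*. Replace each $\eta_u(x)$ by its color. Every color then has the same probability in all domains.

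Partition the feature space into finitely many cells on which all $M$ colors are constant and $p/\bar p$ is nearly constant. Merge each cell into a point. In domain $u$, cell $j$ has a mass $p_u(j)$ and a color $c_u(j)$.

For a large integer $D$, put $a_u(j)=\lfloor Dp_u(j)\rfloor+1$. For each color $c$, add one cell that has color $c$ in every domain. Give it positive integer weights, bounded independently of $D$, so that

$$
A(c):=\sum_{j:\,c_u(j)=c}a_u(j)
$$

does not depend on $u$. Put $A=\sum_cA(c)$ and use the masses $a_u(j)/A$. This changes the family by $O(1/D)$.

**Step 2: domains that differ by permutations.** Let $F$ be the set of products of the primes dividing some $a_u(j)$, with all exponents less than $E$. Put

$$
F_0=\{r\in F:\ ra_u(j)\in F\text{ for all }u,j\}.
$$

Then $|F_0|/|F|\to1$ as $E\to\infty$.

Append an independent feature $(N,i)$, where $N$ is uniform on $F$ and, given $N$, the index $i$ is uniform on $[N]$. Let $\Omega$ be the resulting finite feature space. In domain $u$, the point $(j,N,i)$ has mass $a_u(j)/(A|F|N)$. Define its *$u$-type* to be $(c_u(j),N/a_u(j))$.

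For $r\in F_0$, exactly $rA(c)$ points have $u$-type $(c,r)$, and each has mass $1/(A|F|r)$ in domain $u$. Neither number depends on $u$. Together, these types carry mass $|F_0|/|F|$.

Choose a permutation $\sigma_u$ of $\Omega$ that sends the points of each such $u$-type to the points of the same $1$-type. Let $\beta(\omega)$ and $\kappa(\omega)$ be the mass and color of $\omega$ in domain 1. Up to total variation $1-|F_0|/|F|$, domain $u$ gives $\omega$ the mass $\beta(\sigma_u\omega)$ and the color $\kappa(\sigma_u\omega)$. We continue with this family.

**Step 3: a family on the line.** Take $W$ from Lemma 2, with each letter occurring $b$ times. Put $J_i=[i,i+\frac12]$ for $1\le i\le|W|$. Let $R_u$ spread mass $\beta(\sigma_uW_i)/b$ uniformly over $J_i$, with posterior $\kappa(\sigma_uW_i)$. The family $(R_u)$ arises from that of Step 2 by splitting points, so it has the same profile. Define $R$ in the same way, with the identity in place of $\sigma_u$.

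Lemma 2 gives a set $I_u$ of at least $(1-\delta)|W|$ positions and a strictly increasing map $\alpha_u$ on $I_u$ with $W_{\alpha_u(i)}=\sigma_uW_i$. The intervals are disjoint and $\alpha_u$ preserves their order. Hence some $f_u\in\mathrm{Mon}$ translates $J_{\alpha_u(i)}$ onto $J_i$ for every $i\in I_u$, and is the identity outside a compact set.

The laws $f_uR$ and $R_u$ agree on $\bigcup_{i\in I_u}J_i$. Each remaining interval has $R_u$-mass at most $1/b$, so

$$
\mathrm{TV}(f_uR,R_u)\le\delta|W|/b=\delta|\Omega|.
$$

Since $\delta$ is chosen after $\Omega$, this is arbitrarily small. Lemma 1 now gives $P\in\overline{\mathcal M(\mathrm{Mon},1)}$. For larger $n_s$, let $f_u$ be the identity on the extra coordinates.

**Step 4: Assumption A3.** Suppose $M\ge2n_s+1$, and fix one of the models just constructed. The functions $\log(\rho_{u,i}/\rho_{1,i})$ are smooth and compactly supported.

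For each $i\le n_s$, multiply $\rho_{2i,i}(t)$ by $e^{\theta\cos Nt}$ and $\rho_{2i+1,i}(t)$ by $e^{\theta\sin Nt}$, and renormalize. Keep $g$, $\pi$ and the law of $\tilde z_s$. Let the new $f_u$ be the increasing maps that produce the new densities.

The densities change by factors in $[e^{-2\theta},e^{2\theta}]$, so their distribution functions change by $O(\theta)$. Thus, at each point, $f_u^{-1}$ and the posterior converge to their old values as $\theta\to0$, uniformly in $N$. By dominated convergence, the same holds for the family in the distance $d$.

Fix a small $\theta>0$. Form the matrix with rows $w(z_s,u)-w(z_s,1)$ for $u=2,\dots,2n_s+1$. Divide the first-derivative columns by $\theta N$ and the second-derivative columns by $\theta N^2$. Up to a reordering of columns and an error $O(1/N)$ uniform in $z_s$, the result is block diagonal, with blocks

$$
\begin{pmatrix}-\sin Nz_{s,i}&-\cos Nz_{s,i}\\ \cos Nz_{s,i}&-\sin Nz_{s,i}\end{pmatrix}.
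$$

These blocks are orthogonal matrices, so A3 holds everywhere for large $N$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By (2), each model has an alignment of the stated kind. Conversely, let $P$ have such an alignment $(T_u)$. It suffices to verify the hypothesis of Lemma 1.

**Step 1: a group acting on the line.** Put $\gamma_1=\mathrm{id}$. In the commutative case, let $\gamma_2,\dots,\gamma_M$ be translations by rationally independent numbers. They are free generators of a free abelian group $\Gamma$.

In the metabelian case, let $\gamma_u(t)=a_ut+b_u$, where the positive numbers $a_u,b_u$ are algebraically independent. The theorem of Magnus (1939) states that the matrices $\left(\begin{smallmatrix}a_u&b_u\\0&1\end{smallmatrix}\right)$ with indeterminate entries are free generators of a free metabelian group. So the $\gamma_u$ freely generate such a group $\Gamma$.

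In either case, $\gamma_u\mapsto T_u$ extends to a homomorphism. Since $\Gamma$ is countable, it acts on $\mathbb R^n$ after a null set is removed.

**Step 2: moving the change into the group.** The group $\Gamma$ is solvable, hence amenable. So for any $\varepsilon>0$ there is a nonempty finite set $F\subset\Gamma$ with $|\gamma_uF\,\triangle\,F|\le\varepsilon|F|$ for all $u$. Let $\upsilon$ be the uniform law on $F$.

The family $(P_u\otimes\upsilon)_u$ has the profile of $P$, and it is within $\varepsilon$ of $(P_u\otimes\gamma_u\upsilon)_u$. The latter family consists of the images of $P_1\otimes\upsilon$ under $(x,\gamma)\mapsto(\gamma_ux,\gamma_u\gamma)$. In the coordinates $(c,\gamma)$ with $c=\gamma^{-1}x$, these maps become

$$
(c,\gamma)\mapsto(c,\gamma_u\gamma).
$$

Because the action preserves null sets, the law of $(c,\gamma,y)$ has a density. Approximate it in $L^1$ by a probability density that, as a function of $c$, is constant on each of $B$ disjoint cubes and zero elsewhere. Merge each cube into a point. We obtain a law on $[B]\times F\times[K]$, from which domain $u$ arises by left multiplication by $\gamma_u$.

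**Step 3: a family on the line.** A nonidentity element of $\Gamma$ fixes at most one real number, and orbits are countable. Hence there are points $s_1,\dots,s_B\in\mathbb R$ on distinct orbits with trivial stabilizers. Choose intervals $I_l\ni s_l$ so short that the intervals $\gamma I_l$, for $l\in[B]$ and $\gamma\in\bigcup_u\gamma_uF$, are disjoint.

Let $R$ spread the mass of $(l,\gamma,y)$ uniformly over $\gamma I_l\times\{y\}$. Affine maps take uniform laws to uniform laws, so $(\gamma_uR)_u$ has the profile obtained in Step 2. That profile is arbitrarily close to the profile of $P$. ∎

*Proof of Corollary 1.* Identify the feature space, up to null sets, with $[K]\times[0,1]$ under the uniform law, so that $L$ is the first coordinate. The maps $\sigma_u^{-1}\times\mathrm{id}$ form an alignment that generates a copy of $H$. Theorems 1 and 2 give all the positive statements.

Conversely, let $Q$ have an alignment $(T_u)$, and let $d(P,Q)\le\varepsilon$. Then $\mathrm{TV}(T_uP_1,P_u)\le2\varepsilon$. So the bijection

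$$
\Theta_u(x,y)=(T_ux,\sigma_u^{-1}y)
$$

moves $P_1$ by at most $2\varepsilon$. A word of length $\ell$ in the $\Theta_u^{\pm1}$ moves it by at most $2\varepsilon\ell$.

Suppose $H$ is not abelian (respectively, not metabelian). Then there is a word that is trivial in every abelian (respectively, metabelian) group, but has a value $\tau\ne\mathrm{id}$ on the $\sigma_u^{-1}$. If the alignment is of the corresponding kind, the value of this word on the $\Theta_u$ is $\mathrm{id}\times\tau$. That map moves $P_1$ by the fraction of labels that $\tau$ does not fix. This bounds $\varepsilon$ from below.

For $(12)$ and $(13)$, the commutator has length 4 and moves all three labels, so $\varepsilon\ge1/8$. ∎

### A.4 Proof of Corollary 2

Replacing $\eta_M$ by $\eta'$ preserves $\Lambda_M$, so the first claim follows from Theorem 1.

For the second claim, choose a function $U(x)$ that is uniform on $[0,1)$ under $P_M^x$, and a map $\zeta$ on $[0,1)$ that takes the uniform law to $\Lambda_M$. Each posterior $\eta^j=\zeta(jU\bmod1)$ has law $\Lambda_M$. The periodic functions $t\mapsto\zeta(jt\bmod1)$ converge weakly in $L^2$ to their mean, which is the vector of class proportions. So the accuracy of a classifier $h$ under $\eta^j$ converges to

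$$
\sum_kP_M^x(h=k)\,P_1(y=k)\le\max_kP_1(y=k).
$$

Apply the first claim with large $j$ and error $\varepsilon/2$.

For the last claim, choose the fits to satisfy A3, with labels that depend only on $\tilde z_s$. Theorem 1 of Kong et al. (2022) states that, under A1–A3, any model with the same $n_s$ and the same feature laws recovers $z_s$ up to a permutation and invertible maps of single coordinates.

Such maps preserve or reverse ranks within every domain, and $\tilde z_s$ is a fixed function of those ranks. Hence the high-level styles of the two models are related by a bijection that does not depend on $u$. If the models agree on one labeled domain, their label mechanisms correspond under this bijection. They then agree on the target. ∎

### A.5 Proof of Theorem 3

Translate the style so that $\mu_1=0$. Steps 1 to 4 prove (4), by showing that the style along an orbit of the fitted maps solves a linear difference equation and grows at most linearly. Step 5 deduces (b). By (2), (b) implies (c). Step 6 shows that (c) implies (a).

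Put $\nu=P_1^x$ and $S(x)=z_s(x)$. Then

$$
\log\frac{dP_u^x}{d\nu}=\ell_u:=\mu_u\cdot S-\tfrac12|\mu_u|^2 .
$$

Let $(T^j_u)$ be as in the theorem. The triangle inequality gives $\mathrm{TV}(T^j_u\nu,P^x_u)\to0$. The measure $T_u^j\nu$ is equivalent to $\nu$, and so $\ell^j_u:=\log(dT^j_u\nu/d\nu)$ converges to $\ell_u$ in $\nu$-probability.

For $k=(k_2,\dots,k_M)\in\mathbb Z^{M-1}$, write

$$
T_j^k=\prod_{u\ge2}(T^j_u)^{k_u},\qquad \|k\|=\sum_{u\ge2}|k_u|\,|\mu_u| .
$$

Let $e_2,\dots,e_M$ be the unit vectors of the lattice, and put $e_1=0$. Define the random field $S_j(k)=S(T_j^kx)$ with $x\sim\nu$.

**Step 1: a tail bound.** Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, every measurable set $A$ satisfies

$$
P_u^x(A)\le\Phi\big(\Phi^{-1}(\nu(A))+|\mu_u|\big),
$$

and the same holds with $P_u^x$ and $\nu$ exchanged. Also, $\nu((T_u^j)^{-1}A)=P_u^x(A)+o(1)$ uniformly in $A$.

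Consequently, if $\limsup_j\nu(A_j)\le\Phi(t)$, then $\limsup_j\nu((T_u^j)^{\pm1}A_j)\le\Phi(t+|\mu_u|)$. By induction,

$$
\limsup_j\,\nu\{x:T_j^kx\in A_j\}\le\Phi(t+\|k\|). \tag{5}
$$

Letting $t\to-\infty$ shows that convergence to zero in probability is preserved under composition with $T_j^k$, for fixed $k$.

Applying (5) to the sets $\{a\cdot S>t\}$ shows that each sequence $(S_j(k))_j$ is tight. Hence every subsequence of the fields has a further subsequence whose finite-dimensional laws converge. Let $(Z(k))_k$ be any such limit. For all unit vectors $a$ and all $t$,

$$
\Pr[a\cdot Z(k)>t]\le\Phi(\|k\|-t). \tag{6}
$$

By (6) and the Borel–Cantelli lemma, almost surely $|Z(k)|=O(1+|k|)$.

**Step 2: a difference equation.** The log-density of $T_u^jT_v^j\nu$ with respect to $\nu$ is $\ell^j_v\circ(T_u^j)^{-1}+\ell^j_u$. Since the maps commute,

$$
\ell^j_v\circ(T_u^j)^{-1}-\ell_v^j=\ell^j_u\circ(T_v^j)^{-1}-\ell^j_u
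$$

almost everywhere. Evaluate this at $T_j^kx$. By Step 1, we may replace each $\ell^j$ by $\ell$, with an error that tends to zero in probability. In the limit, almost surely,

$$
\mu_v\cdot\big(Z(k-e_u)-Z(k)\big)=\mu_u\cdot\big(Z(k-e_v)-Z(k)\big)\qquad\text{for all }k,u,v.
$$

Let $\mathcal R$ be the space of $\lambda\in\mathbb R^M$ with $\sum_u\lambda_u=0$ and $\sum_u\lambda_u\mu_u=0$. Multiply the last identity by $\lambda_u$ and sum over $u$. The right side vanishes, and the $\mu_v$ span $\mathbb R^m$. Therefore

$$
\sum_u\lambda_uZ(k-e_u)=0\qquad\text{for all }k\text{ and all }\lambda\in\mathcal R. \tag{7}
$$

**Step 3: solving the equation.** Fix a realization that satisfies (7) and has linear growth. The series $\hat Z=\sum_kZ(k)\xi^k$ defines a distribution on the torus $|\xi_2|=\dots=|\xi_M|=1$. With $\xi_1=1$, equation (7) reads

$$
\Big(\sum_u\lambda_u\xi_u\Big)\hat Z=0\qquad\text{for all }\lambda\in\mathcal R.
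$$

At any point of the support of $\hat Z$, the real and imaginary parts of $(\xi_u)_u$ are therefore orthogonal to $\mathcal R$. This means that $\xi_u=\varphi(\mu_u)$ for an affine map $\varphi:\mathbb R^m\to\mathbb C$. By E, $\xi_M=1$ on the support.

A compactly supported distribution of order $N$ annihilates every smooth function whose derivatives up to order $N$ vanish on its support (Hörmander, 1983, Theorem 2.3.3). Hence $(\xi_M-1)^{N+1}\hat Z=0$ for some $N$. Thus $i\mapsto Z(ie_M)$ is a polynomial. Its growth is at most linear, so

$$
Z(ie_M)=Z(0)+iD,\qquad D:=Z(e_M)-Z(0).
$$

**Step 4: the slope.** For $\delta>0$ and a unit vector $a$, (6) gives

$$
\Pr\big[a\cdot(Z(0)+iD)>i(|\mu_M|+\delta)\big]\le\Phi(-i\delta).
$$

Let $i\to\infty$ and then $\delta\to0$. We obtain $a\cdot D\le|\mu_M|$ almost surely. Using a countable dense set of unit vectors, $|D|\le|\mu_M|$ almost surely.

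On the other hand, $Z(0)\sim\mathcal N(0,I)$ and $Z(e_M)\sim\mathcal N(\mu_M,I)$, so $\mathbb ED=\mu_M$. Therefore

$$
\mathbb E|D-\mu_M|^2=\mathbb E|D|^2-|\mu_M|^2\le0.
$$

Every subsequential limit thus has $D=\mu_M$ almost surely. This proves (4).

**Step 5: the labels.** Suppose also that $Q_1^j\to P_1$, and that $\pi$ depends only on $\tilde z_s$. Then $Q^j_M=T_M^jQ_1^j$ is within $o(1)$ of $T_M^jP_1$. Comparing marginals and posteriors gives

$$
\mathrm{TV}(T^j_MP_1,P_M)\le\mathrm{TV}(T_M^j\nu,P_M^x)+\tfrac12\,\mathbb E_\nu\big\|\pi(S(x))-\pi(S(T_M^jx)-\mu_M)\big\|_1 .
$$

The right side tends to zero by (4) and the continuity of $\pi$. So (a) implies (b).

**Step 6: the converse.** Suppose E fails for $\varphi(\mu)=a+B\mu$. Then $B\ne0$. Let $O_u$ be the rotation of the plane that takes $a=\varphi(0)$ to $\varphi(\mu_u)$. The angle $\vartheta$ of $O_M$ satisfies $\cos\vartheta<1$.

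Choose $t>0$ with $t^2B^\top B\prec I$, and put $C=(I-t^2B^\top B)^{1/2}$. On $\mathbb R^m\times\mathbb R^2$, define

$$
T_u(v,w)=\big(v+C\mu_u,\ O_u(w+ta)-ta\big)=\big(v+C\mu_u,\ O_uw+tB\mu_u\big).
$$

These maps commute, because they translate $v$ and rotate $w$ about a common center. They take the standard Gaussian law to $\mathcal N(J\mu_u,I)$, where $J\mu=(C\mu,tB\mu)$ is a linear isometry.

Put $S=J^\top(v,w)=Cv+tB^\top w$, and let $V\in\mathbb R^2$ be the component orthogonal to the range of $J$. In domain $u$, we have $S\sim\mathcal N(\mu_u,I)$, and $V$ is an independent standard Gaussian.

Since $m<n$, the law of $z_c$ is atomless. So $V$ can be identified with $z_c$ by an isomorphism of probability spaces. Identify $S$ with $z_s$ and apply $g$. The $T_u$ become commuting maps of the feature space that preserve null sets and satisfy $T_uP_1^x=P_u^x$.

Choose a unit vector $b$ with $Bb\ne0$. Let $\pi$ give label 1 probability $\Phi(b\cdot\tilde z_s)$ and label 2 the rest. Put $Q_u=T_uP_1$. Then $Q_1=P_1$, and $Q$ has the same feature marginals as $P$.

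Under $P_1^x$, the variables $b\cdot S$ and $b\cdot(S\circ T_M-\mu_M)$ are jointly Gaussian and standard, with correlation

$$
\varrho=1-t^2|Bb|^2(1-\cos\vartheta)<1 .
$$

Hence the expectation of $\mathbf 1\{y=1\}\,b\cdot(z_s-\mu_M)$ is positive under $P_M$ and is multiplied by $\varrho$ under $Q_M$. So $Q_M\ne P_M$.

By Theorem 2, $Q$ is a limit of members of $\mathcal M(\mathrm{Shift},n_s)$. These are arbitrarily accurate fits of $P$, and their target laws converge to $Q_M$. Thus (c) fails. ∎
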